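# A smoothed and worst-case analysis of finding the nucleolus by a single linear program

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cooperative games; Nucleolus; Least core; Ordered median problem; Smoothed analysis

## Abstract

Puerto and Perea compute the nucleolus of an $n$-person game, taken over pre-imputations, with one linear program that gives weights $1,\delta,\delta^2,\dots$ to the $k_{max}$ largest excesses. In their tests, $\delta=0.1$ and $k_{max}$ comparable with $n$ were enough. We show that handling all games requires $k_{max}\ge 2^{n-1}-1$ and $\delta\le n^{-(1/2+o(1))n}$, and that both bounds are sharp.

Our main result is that noise removes the need for lexicographic minimization. Take any game in which every marginal contribution is within $\omega$ of the player's own worth. Add to the proper coalitions independent, identically distributed noise with an exponential tail and scale at least $C\omega/\log n$. For large $n$, with probability at least $1-1/n$, the least core is a single point, so the ordinary least core program finds the nucleolus. So does the weighted program, for every $k_{max}$ and every $\delta\le1-n^{-1/6}$. This amount of noise is optimal up to the constant $C$.

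## 1. Introduction

This paper studies how simple a linear program can be and still find the nucleolus of Schmeidler [17]. Kohlberg [8] obtained the nucleolus from one program with a constraint for each ordering of the coalitions. Owen [12] brought the size down to $O(4^n)$, with very large coefficients. Puerto and Perea [15] kept the constraint coefficients in $\{-1,0,1\}$ by minimizing an ordered median of the excesses, whose weights are powers of a small number $\delta$. Goemans' formulation of the permutahedron [6] allows such objectives to be written with $O(n2^n)$ constraints.

The other classical approach, due to Maschler et al. [10], starts with the least core program, which has only $n+1$ variables, and refines its solution set by further programs. Up to $n-1$ programs are solved, see Potters et al. [14] and Benedek et al. [2].

The experiments in [15] suggest that typical games are much easier than this theory allows for. The value $\delta=0.1$ always worked, and the first excess that was not tied with another appeared near position $n$. We determine what holds in the worst case, and we prove that both observations hold asymptotically for a wide class of randomly perturbed games.

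In the worst case, half of all the excesses may be needed, $\delta$ must be as small as $n^{-(1/2+o(1))n}$, and every valid choice of weights has a doubly exponential range (Theorem 4.1).

Our main result, Theorem 3.1, is a smoothed analysis in the sense of Spielman and Teng [19]. The initial game is arbitrary. The noise has an exponential tail, and its scale may be smaller, by a factor of order $\log n$, than the variation of one player's marginal contributions. For large $n$ and with high probability, the first program of the sequential approach already finds the nucleolus. Its solution is polynomially well conditioned, and the first untied excess is in position $n+1$. We also treat Gaussian noise, at a larger scale (Corollary 6.1).

This does not follow from general position. The noise changes only the right-hand side of the least core program, and the games whose least core is not a point form a set with non-empty interior. One has to show that the coalitions selected by the optimization avoid a linear dependence among their incidence vectors.

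The closest result we know is by García-Segador et al. [5]. They show that the core of the nearest balanced game, in Euclidean distance, is typically a single point, which concerns a different solution concept. We know of no earlier smoothed analysis of the nucleolus. Our proof borrows integration over bases from the probabilistic analysis of linear programming [19], Maurey's sampling method [13], the least common denominator method of Rudelson and Vershynin [16], and random rounding as used by Livshyts [9].

Section 2 fixes notation. Section 3 proves the main result and Section 4 treats the worst case. Section 5 gives two computational consequences, and Section 6 discusses two families of random games.

## 2. Background

Let $N=\{1,\dots,n\}$, with $n\ge3$. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$ and, as in [15], work on the set of pre-imputations $I=\{x\in\mathbb R^n:x(N)=v(N)\}$.

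The $m=2^n-2$ coalitions other than $\emptyset$ and $N$ are called proper. Let $\theta_1(x)\ge\dots\ge\theta_m(x)$ be their excesses $v(S)-x(S)$. The nucleolus is the unique point of $I$ that minimizes this vector lexicographically; it is also known as the prenucleolus. It belongs to the least core, the set of optimal allocations of

$$\min\{t:\ x\in I,\ x(S)+t\ge v(S)\text{ for all proper }S\}.\tag{1}$$

For $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0$, the function $F_\lambda=\sum_k\lambda_k\theta_k$ is convex, and minimizing it over $I$ is a linear program [11]. We denote by $P(\delta,k_{max})$ the case studied in [15], where $0<\delta<1$, $\lambda_k=\delta^{k-1}$ for $k\le k_{max}$, and $\lambda_k=0$ otherwise. A program *finds the nucleolus* if the nucleolus is its only optimal allocation.

**Example 2.1.** Let $n=4$ and

$$v(N)=v(\{1\})=v(\{2\})=v(\{3,4\})=0,\quad v(\{1,2\})=-1,\quad v(\{1,3,4\})=v(\{2,3,4\})=-2.$$

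Give the other proper coalitions worth $-3$. The least core is the segment of points $(0,0,s,-s)$ with $|s|\le3$, and the nucleolus is $0$. For all $|s|\le1$ the six largest excesses are $(0,0,0,-1,-2,-2)$. So an untied value among the lexicographically minimized excesses does not certify the nucleolus, although Algorithm 1 of [15] uses it as a stopping rule.

A *direction* is a vector $a\ne0$ with $a(N)=0$. Let $d_k$ be the right derivative of $\theta_k(x+sa)$ at $s=0$. The sequence $d_1,\dots,d_m$ lists the numbers $-a(S)$ in decreasing order of excess at $x$, with ties in decreasing order of $-a(S)$. It sums to zero. The point $x$ is the only minimizer of $F_\lambda$ if and only if

$$F_\lambda'(x;a)=\sum_k\lambda_kd_k=\sum_k(\lambda_k-\lambda_{k+1})(d_1+\dots+d_k)\tag{2}$$

is positive for every direction.

A *weighting* is a probability vector $y$ on coalitions. We write $y[i]=\sum_{S\ni i}y_S$, and call $y$ *balanced* if all the $y[i]$ are equal. By duality, at a point of the least core some balanced weighting is supported on the coalitions of largest excess. Suppose there are exactly $n$ such coalitions, and let $Y_k$ be the weight of those in the first $k-1$ positions. Then $0=-\sum_Sy_Sa(S)\le Y_kd_1+(1-Y_k)d_k$. If $Y_k<1$, this gives

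$$d_k\ge-\frac{Y_k}{1-Y_k}\,d_1\qquad(2\le k\le n).\tag{3}$$

Besides the inequalities of Hadamard and Hoeffding, we use four known facts. Here $\|q\|_{\mathbb Z}$ is the Euclidean distance from $q$ to the integer lattice, and $C$ is an absolute constant.

**(T1)** (Alon and Vũ [1].) The largest absolute value $\chi_n$ of an entry of the inverse of an invertible $n\times n$ zero-one matrix is $n^{(1/2+o(1))n}$.

**(T2)** (Blaschke–Santaló, see [18].) Every convex body in $\mathbb R^d$ has a translate $Q$, with $0$ in its interior, whose polar satisfies $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\le(C/d)^d$.

**(T3)** A ball of radius $\rho$ in $\mathbb R^n$ contains at most $(C+C\rho/\sqrt n)^n$ integer points. This follows by comparing volumes.

**(T4)** Let $\sigma$ have independent zero-one entries with means in $[\pi_0,1-\pi_0]$. For every vector $q$, every real $p$ and every $M>0$,

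$$\Pr\left(|q\cdot\sigma-p|\le\frac1M\right)\le\frac CM\int_0^M\exp(-4\pi_0\|sq\|_{\mathbb Z}^2)\,ds.$$

This is Esseen's inequality [4], because the integrand bounds $|\mathbb E\,e^{2\pi isq\cdot\sigma}|$.

## 3. The main result

For a game $u$, put

$$\omega(u)=\max_{i\notin S}|u(S\cup\{i\})-u(S)-u(\{i\})|.$$

Let $\kappa\ge1$. A random variable $\xi$ with a density $f$ has a *$\kappa$-exponential tail* if, after a suitable translation, $\Pr(\xi\ge0)\ge1/\kappa$ and $f$ is continuously differentiable on $[0,\infty)$ with $f\le-f'\le\kappa f$ there. The exponential and Laplace laws qualify, and so do the logistic and Gumbel laws after rescaling.

**Theorem 3.1.** *For every $\kappa\ge1$ there are $c>0$ and $n_0$ with the following property. Let $u$ be a game with $n\ge n_0$ players, and let $\beta>0$ satisfy $\omega(u)\le c\beta\log n$. Define*

$$v(N)=u(N),\qquad v(S)=u(S)+\beta\xi_S\quad\text{for proper }S,$$

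*where the $\xi_S$ are independent copies of a variable with a $\kappa$-exponential tail. With probability at least $1-1/n$, the nucleolus $x^*$ of $v$ satisfies the following.*

*(a) For all $x\in I$, $\ \theta_1(x)\ge\theta_1(x^*)+n^{-3\kappa-11}\|x-x^*\|_\infty$. In particular, program (1) finds the nucleolus.*

*(b) $\theta_1(x^*)=\dots=\theta_n(x^*)>\theta_{n+1}(x^*)>\dots>\theta_m(x^*)$.*

*(c) $P(\delta,k_{max})$ finds the nucleolus for all $k_{max}\ge1$ and all $0<\delta\le1-n^{-1/6}$.*

For instance, let $u(N)=1$ and let all marginal contributions be $O(1/n)$. Then Laplace noise with $\beta$ of order $1/(n\log n)$ suffices. With high probability it changes no worth by more than $O(1/\log n)$.

The plan of the proof is as follows. If the least core is not a point, the optimal value of (1) stays constant while some player's payoff varies over an interval. Fix that payoff. The dual solution can then be computed before we learn which of its coalitions contain the player, so the slope of the optimal value is a weighted sum of independent bits. Such a sum is unlikely to vanish unless the weights are concentrated or arithmetically structured. We exclude both possibilities.

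### 3.1. A smooth version of the largest excess

The assertions are unaffected by scaling the game, subtracting an additive game, or adding one constant to all proper worths. So we may assume that $\beta=1$, that no translation of $\xi$ is needed, and that all marginal contributions of $u$ lie in $[-L,L]$. Every $x\in I$ then has average coordinate in $[-L,L]$.

If the theorem were false, it would fail along a sequence of instances with $n\to\infty$ and $L=o(\log n)$. We show that along any such sequence the failure probability is eventually at most $2n^{-2}$. We may assume $L\ge1/\log n$, and $n$ is large throughout.

Draw $\xi_\emptyset$ and $\xi_N$ as well. For all $S\subseteq N$ put

$$w(S)=u(S)+\xi_S,\qquad h(x)=\max_{S\subseteq N}\big(w(S)-x(S)\big),\qquad z_S(x,t)=t+x(S)-u(S).$$

Thus $h(x)\le t$ means that $\xi_S\le z_S$ for all $S$. The two added coalitions will turn out to be irrelevant.

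Extend $f$ from $[0,\infty)$ to a positive function $g$ on $\mathbb R$ by continuing $\log f$ along its tangent at $0$, and let $H(s)=\int_s^\infty g$. Then $H\le g\le\kappa H$, and the derivatives of $\log g$ and $\log H$ lie in $[-\kappa,-1]$. Moreover, $\Pr(\xi>s)=H(s)$ for $s\ge0$, and $\Pr(\xi>s)\le\kappa H(s)$ for all $s$. Define

$$\Lambda(x,t)=\sum_SH(z_S),\qquad \mu_{x,t}(S)=\frac{g(z_S)}{\sum_Ug(z_U)},$$

and define $\Phi(x)$ by $\Lambda(x,\Phi(x))=1$. For exponential noise, $\Phi$ is the usual log-sum-exp smoothing of the largest excess of $u$, see for example [7].

We use the quantities

$$K=(3\kappa+2)L,\qquad\varepsilon=e^{-\kappa(K+3L)},\qquad\gamma=\frac1{1+e^{3\kappa L}}-\frac1{1+e^{(3\kappa+1)L}}.$$

Both $\varepsilon$ and $\gamma$ are $n^{-o(1)}$. For $i\notin S$, the difference $z_{S\cup\{i\}}-z_S$ lies in $[x_i-L,x_i+L]$. This gives two estimates for $\mu=\mu_{x,t}$.

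**(A)** If $|x_i|\le K+2L$, the odds that $i$ belongs to a coalition drawn from $\mu$, given the membership of all other players, lie in $[\varepsilon,1/\varepsilon]$. So does $H(z_{S\cup\{i\}})/H(z_S)$.

**(B)** If $x_i\ge K$ and $x_j\le2L$, these odds are at most $e^{-(3\kappa+1)L}$ for $i$ and at least $e^{-3\kappa L}$ for $j$. Hence $\mu[j]-\mu[i]\ge\gamma$. Symmetrically, if $x_i\le-K$ and $x_j\ge-2L$, then $\mu[i]-\mu[j]\ge\gamma$.

**Lemma 3.1.** *The function $\Phi$ is convex and attains its minimum $\Phi_0$ on $I$ at some point $\bar x$. Let*

$$R=\{x\in I:\Phi(x)\le\Phi_0+\log^2n\},\qquad R'=\{x\in R:\|x\|_\infty\le K+L\},$$

$$\Omega=\{(x,t):x\in R,\ |t-\Phi(x)|\le3\log n\}.$$

*(i) On $R$, $\ \|x\|_\infty\le n^{o(1)}$.*

*(ii) On $\Omega$, $\ \Lambda\le n^{3\kappa}$, and every $S$ satisfies $H(z_S)\le\exp(-n^{1-o(1)})$ and $z_S\ge\sqrt n$.*

*(iii) In the coordinates $x_1,\dots,x_{n-1}$, the volume of $R'$ is at most $n^{-n/2+o(n)}$.*

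**Proof.** Let $\mu=\mu_{x,\Phi(x)}$. Differentiating $\Lambda(x,\Phi(x))=1$ gives $\partial\Phi/\partial x_i=-\mu[i]$. Differentiating twice along a vector $a$ gives

$$\Phi''=\frac{\sum_S-g'(z_S)\,(\Phi'+a(S))^2}{\sum_Sg(z_S)}\ge\operatorname{Var}_\mu a(S).\tag{4}$$

So $\Phi$ is convex. It is bounded below because $H(z_\emptyset)\le1$.

Let $x\in I$. While some $x_i>K$, there is a player with $x_j<L$. Transfer payoff from $i$ to $j$ until $x_i=K$ or $x_j=L$. By (B), $\Phi$ decreases at rate at least $\gamma$. The same argument applies to coordinates below $-K$, and so

$$\sum_i(|x_i|-K)_+\le\frac2\gamma\Big(\Phi(x)-\inf_I\Phi\Big).$$

This shows that the minimum is attained, and it proves (i).

It also shows that, for $x\in R$, the number $n'$ of players with $|x_i|\le K+L$ is at least $n-n^{o(1)}$. Changing the membership of any subset of these players in $S$, and using (A), we obtain

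$$\Lambda(x,t)\ge(1+\varepsilon)^{n'}H(z_S).\tag{5}$$

On $\Omega$ we have $\Lambda\le n^{3\kappa}$, since $\log H$ is $\kappa$-Lipschitz. Part (ii) follows from (5) and $H(\sqrt n)\ge e^{-\kappa\sqrt n}/\kappa$.

For (iii), let $d=n-1$. By (4), the Hessian of $\Phi$ in the stated coordinates dominates the covariance matrix of the variables $X_i=\mathbf 1_{i\in S}-\mathbf 1_{n\in S}$, $i<n$. The determinant of that matrix is the product of the residual variances of $X_i$ after linear regression on $X_1,\dots,X_{i-1}$. Each factor is at least the mean variance of $\mathbf 1_{i\in S}$ given all other memberships. On $R'$ this is at least $\varepsilon/4$, by (A).

We may assume that $R'$ has positive volume. Write $R'=x_0+Q$ with $Q$ as in (T2). If $x\in x_0+Q/2$ and $q\in Q$, then $x+q/2\in R'$, so convexity gives $\nabla\Phi(x)\cdot q\le2\log^2n$. Hence the injective map $\nabla\Phi$ sends $x_0+Q/2$ into $(2\log^2n)Q^\circ$. Therefore

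$$(\varepsilon/8)^d\operatorname{vol}(Q)\le(2\log^2n)^d\operatorname{vol}(Q^\circ).$$

By (T2), $\operatorname{vol}(Q)^2\le n^{-n+o(n)}$. $\square$

### 3.2. The optimal vertex

The sublevel sets of $h$ on $I$ are bounded. Let $(x^*,t^*)$ minimize $(t,x_1,\dots,x_n)$ lexicographically subject to $x\in I$ and $t\ge h(x)$. We shall see that $x^*$ is the nucleolus with high probability.

This point is a vertex of an $n$-dimensional polyhedron. Almost surely the $w(S)$ satisfy none of finitely many given nontrivial affine relations. So exactly $n$ constraints are tight at the vertex, and they are linearly independent. Let $\mathcal B$ be the corresponding set of coalitions, and put $\ell=n^{-3\kappa-3}$.

**Lemma 3.2.** *With probability at least $1-(1+o(1))n^{-2}$, the following hold.*

*(i) $h(\bar x)\le\Phi_0+2\log n$ and $t^*\ge\Phi_0-3\log n$.*

*(ii) Every $x\in I$ with $h(x)\le t^*+1$ has $(x,h(x))\in\Omega$.*

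*(iii) Every $S\notin\mathcal B$ has $w(S)-x^*(S)\le t^*-\ell$.*

**Proof.** The first inequality in (i) fails with probability at most $\Lambda(\bar x,\Phi_0+2\log n)\le n^{-2}$. For fixed $x\in R$ and $t=\Phi(x)-2\log n$,

$$\Pr(h(x)\le t)=\prod_S(1-H(z_S))\le e^{-\Lambda(x,t)}\le e^{-n^2}.$$

Both $h$ and $\Phi$ are $1$-Lipschitz in the $\ell_1$ norm, and $R$ has a $1$-net of $n^{O(n)}$ points in that norm. So, with probability at least $1-e^{-n}$, we have $h\ge\Phi-3\log n$ on all of $R$.

Then $h>\Phi_0+3\log n$ on the relative boundary of $R$. By convexity and the bound on $h(\bar x)$, the same holds on $I\setminus R$. This proves (i) and (ii).

For $n$ independent constraints, whether the apex of the cone they define is its lexicographic minimum does not depend on $w$. When it is, these constraints form $\mathcal B$ exactly when the apex strictly satisfies all the others. Hence, given $\mathcal B$ and the worths of its members, the remaining $\xi_S$ are independent and conditioned only on $\xi_S<z_S(x^*,t^*)$. When $(x^*,t^*)\in\Omega$, the conditional probability that (iii) fails is at most

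$$\sum_S\frac{H(z_S-\ell)-H(z_S)}{1-H(z_S)}\le2(e^{\kappa\ell}-1)n^{3\kappa}=O(n^{-3}).\qquad\square$$

The next lemma compares $\mathcal B$ with an independent sample.

**Lemma 3.3.** *Let $\mathcal P$ be a permutation-invariant set of $n$-tuples of coalitions. Then*

$$\Pr\big(\mathcal B\in\mathcal P,\ (x^*,t^*)\in\Omega,\ x^*\in R'\big)\le n^{o(n)}\sup_{x\in R',\,t}\mu_{x,t}^{\otimes n}(\mathcal P).$$

**Proof.** Fix a set $B$ of $n$ coalitions with independent constraints. The affine map $(x_1,\dots,x_{n-1},t)\mapsto(z_S)_{S\in B}$ has coefficients in $\{-1,0,1\}$, so its Jacobian is at most $n^{n/2}$ in absolute value. The probability that $B$ defines a vertex in the stated region is therefore at most the integral, over that region, of

$$n^{n/2}\prod_{S\in B}g(z_S)\prod_{S\notin B}(1-H(z_S))\le n^{n/2}e^{n-\Lambda}\prod_{S\in B}g(z_S).$$

Sum over $B\in\mathcal P$, and use $\sum_Sg(z_S)\le\kappa\Lambda$. The result is at most

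$$n^{n/2}e^{n-\Lambda}\frac{(\kappa\Lambda)^n}{n!}\mu_{x,t}^{\otimes n}(\mathcal P)\le n^{n/2}(e\kappa)^n\mu_{x,t}^{\otimes n}(\mathcal P).$$

By Lemma 3.1(iii), the region has volume at most $n^{-n/2+o(n)}$. $\square$

### 3.3. No coalition carries much weight

Define the *lag* of $S$ as

$$r(S)=\Phi_0+2\log n+\bar x(S)-w(S).$$

On the event of Lemma 3.2, all lags are non-negative.

**Lemma 3.4.** *The following holds with probability $1-o(n^{-2})$. Suppose that all lags are non-negative. Let $y$ be a weighting with $\sum_Sy_Sr(S)\le n^{0.01}$, such that $y[i]$ has the same value for all but at most two players. Then $\max_Sy_S\le n^{-0.4}$.*

**Proof.** Suppose $y_{S_0}>n^{-0.4}$, so that $r(S_0)\le n^{0.41}$. Let $p$ be the common value of $y[i]$. Draw $k=\lceil n^{0.81}\rceil$ coalitions independently from $y$, and discard the draws equal to $S_0$. Let $c_i$ count the remaining draws that contain $i$.

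Apart from two players, $c_i$ has mean $k(p-y_{S_0})$ if $i\in S_0$, and mean $kp$ otherwise. By the inequalities of Hoeffding and Markov, in some outcome every $c_i$ is within $kn^{-0.4}/3$ of its mean and the total lag of the draws is at most $2kn^{0.01}$. In that outcome, $S_0$ agrees outside two players with $\{i:c_i<j\}$ for some integer $j$. The remaining draws thus determine at most $4n^2(k+2)$ candidates for $S_0$.

We now take a union bound. Describe the remaining draws by distinct coalitions $U_1,U_2,\dots$, their multiplicities, and positive integers $s_j\ge r(U_j)$ with $\sum_js_j\le3kn^{0.01}$. There are $\exp(O(n^{0.82}))$ choices of multiplicities and integers. For $s\ge0$,

$$\Pr(r(U)\le s)\le\kappa e^{\kappa s}H\big(z_U(\bar x,\Phi_0)\big),\tag{6}$$

and the last factors sum to $1$ over $U$. By independence, the expected number of descriptions whose lag conditions hold is at most $\exp(O(n^{0.82}))$.

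A candidate $S_0$ differs from all the $U_j$, so its lag is independent of theirs. By (6) and Lemma 3.1(ii), it is at most $n^{0.41}$ with probability at most $\exp(-n^{1-o(1)})$. The product of these bounds is $o(n^{-2})$. $\square$

### 3.4. Fixing the payoffs of one or two players

Fix a set $J$ of one or two players and a vector $\tau\in\mathbb R^J$. Let

$$\varphi_J(\tau)=\min\{h(x):x\in I,\ x_J=\tau\}.$$

For $U\subseteq N\setminus J$ put

$$W(U)=\max_{A\subseteq J}\big(w(U\cup A)-\tau(A)\big),$$

and let $A(U)$ be the maximizer, which is almost surely unique.

By duality, $\varphi_J(\tau)$ is the maximum of $\sum_Uy_UW(U)-p\,(v(N)-\tau(J))$ over weightings $y$ of subsets of $N\setminus J$ in which all $y[i]$ have a common value $p$. Choose an optimal vertex $y$ by a fixed rule that looks only at $W$. Regard it as a weighting of subsets of $N$ by moving the weight $y_U$ to $U\cup A(U)$. Then, for every $x\in I$,

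$$h(x)\ge\sum_Sy_S\big(w(S)-x(S)\big)=\varphi_J(\tau)+\sum_{j\in J}(p-y[j])(x_j-\tau_j).\tag{7}$$

In particular, at any point attaining $\varphi_J(\tau)$, every coalition in the support of $y$ attains the maximum defining $h$.

Put $\zeta_{U,A}=W(U)+\tau(A)-u(U\cup A)$. Call $(J,\tau)$ *good* if $\max y\le n^{-0.4}$ and $\zeta_{U,A}\ge\sqrt n$ whenever $y_U>0$ and $A\subseteq J$. This property depends only on $W$. We need two facts about it.

**(C)** On the events of Lemmas 3.2 and 3.4, $(J,\tau)$ is good whenever $\varphi_J(\tau)\le t^*+1$.

Indeed, a minimizer $x$ has $(x,h(x))\in\Omega$. If $y_U>0$, then $W(U)=h(x)+x(U)$, so $\zeta_{U,A}=z_{U\cup A}(x,h(x))\ge\sqrt n$. The identity in (7), taken at $\bar x$, gives

$$\sum_Sy_Sr(S)\le5\log n+2\|x-\bar x\|_\infty\le n^{o(1)}.$$

So Lemma 3.4 applies.

**(D)** Given $W$, the sets $A(U)$ are independent. If $(J,\tau)$ is good and $y_U>0$, then the probability that $A(U)=A$ is proportional to $(1+O(e^{-\sqrt n}))\,g(\zeta_{U,A})$.

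Indeed, different sets $U$ involve different coalitions, and the joint density of $(W(U),A(U))$ is $f(\zeta_{U,A})\prod_{A'\ne A}\Pr(\xi\le\zeta_{U,A'})$. Consequently the estimates (A) and (B) apply to $A(U)$, with $\tau$ in place of $x$, up to relative errors $O(e^{-\sqrt n})$ in the probabilities.

**Lemma 3.5.** *The probability that the events of Lemmas 3.2 and 3.4 hold and $x^*\notin R'$ is $o(n^{-2})$.*

**Proof.** Suppose $x_i^*>K+L$; the case $x_i^*<-K-L$ is symmetric. Choose $j$ with $x_j^*\le L$ and let $J=\{i,j\}$. Obtain $\tau$ by rounding $(x_i^*-n^{-1/2},\,x_j^*+n^{-1/2})$ to multiples of $1/n$. Then $\tau_i\ge K$, $\tau_j\le2L$ and $\|\tau\|_\infty\le n$.

Absorbing the rounding error in a third coordinate shows that $\varphi_J(\tau)\le t^*+1$, so $(J,\tau)$ is good. Since $\varphi_J(\tau)\ge t^*$, inequality (7) at $x^*$ gives

$$y[j]-y[i]\le2n^{-1/2}.\tag{8}$$

Now fix any of the polynomially many pairs $(J,\tau)$ of this form, and condition on a $W$ that makes it good. By (D) and (B), $y[j]-y[i]$ is a sum of independent terms with total mean at least $\gamma/2$. Also $\sum_Uy_U^2\le n^{-0.4}$. By Hoeffding's inequality, (8) has probability at most $\exp(-n^{0.4-o(1)})$. A union bound completes the proof. $\square$

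### 3.5. Excluding arithmetic structure

Call a probability vector *diffuse* if it has at most $n$ nonzero entries, none larger than $n^{-0.4}$. Sort such a vector as $y_1\ge y_2\ge\cdots$. Then $y_j\ge1/(2n)$ for $j\le n^{0.4}/2$. So, with $k=\lceil n^{0.35}\rceil$, there is a least integer $0\le l\le\log_2(2n)$ such that $y_{(l+1)k+1}\ge y_{lk+1}/2$.

Replace the first $lk$ entries by zeros. The resulting vector has Euclidean norm $\nu\ge1/(2n)$. Divide it by $\nu$ to get a unit vector $\hat y$. Since $\|\hat y\|_\infty\le2/\sqrt k$, we have

$$\|s\hat y\|_{\mathbb Z}=s\qquad(0\le s\le n^{0.15}).$$

Put

$$\alpha=n^{0.05},\qquad M=n^{3\kappa+9},\qquad\eta=\frac1{n^2M}.$$

Call $y$ *resonant* if it is diffuse and $\|s\hat y\|_{\mathbb Z}\le\alpha$ for some $s\in[n^{0.15},M]$. This depends only on the multiset of nonzero entries of $y$.

**Lemma 3.6.** *(i) Let $y$ be diffuse and not resonant, and let $\sigma$ have independent zero-one entries with means in $[\varepsilon/3,1-\varepsilon/3]$. Then $\Pr(|y\cdot\sigma-p|\le\eta)\le n/M$ for every $p$.*

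*(ii) Let $\mathcal P$ be the set of tuples $(S_1,\dots,S_n)$ for which some resonant $y\in\mathbb R^n$ has all the numbers $y[i]=\sum_{k:\,i\in S_k}y_k$ within $\eta$ of each other. Then $\mu_{x,t}^{\otimes n}(\mathcal P)\le n^{-n/10+o(n)}$, uniformly in $x\in R'$ and $t$.*

**Proof.** (i) Condition on the entries of $\sigma$ in the deleted positions. The event confines $\hat y\cdot\sigma$ to an interval of radius $\eta/\nu\le1/M$. On $[0,M]$ we have $\|s\hat y\|_{\mathbb Z}\ge\min(s,\alpha)$. So (T4) bounds the probability by $O(\varepsilon^{-1/2}/M+e^{-\varepsilon\alpha^2})\le n/M$.

(ii) For a resonant $y$, let $D$ be the least $s\in[n^{0.15},M]$ with $\|s\hat y\|_{\mathbb Z}\le\alpha$, and put $b=Dy/\nu$. Call $q\in n^{-1/2}\mathbb Z^n$ a *rounding* of $y$ if $\|q-b\|_2\le1$.

Suppose $y$ witnesses that a tuple is in $\mathcal P$. The numbers $b[i]$ are then within $2nM\eta\le1$ of each other. Round the entries of $b$ to adjacent multiples of $n^{-1/2}$, independently and without bias. Every outcome $q$ is a rounding, and each $q[i]$ has variance at most $1/4$. So some rounding has $\sum_i|q[i]-b[i]|\le n/2$, and therefore

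$$\sum_{i=2}^n\big|q[i]-q[i-1]\big|\le2n.\tag{9}$$

Cover $[n^{0.15},M]$ by $O(\log n)$ intervals $[D_0,2D_0]$ with $n^{0.15}\le D_0\le M$. For each, we bound the probability of (9) for a fixed rounding, and then count the roundings.

Fix a rounding $q$ of a resonant vector with $D\in[D_0,2D_0]$. By the minimality of $D$, for $0\le s\le1$,

$$\|sq\|_{\mathbb Z}\ge\|sD\hat y\|_{\mathbb Z}-s\ge\tfrac12\min(sD,\alpha).$$

Draw the tuple from $\mu_{x,t}^{\otimes n}$ and reveal it one player at a time. Given the memberships of players $1,\dots,i-1$, those of player $i$ are independent. By (A), their means lie in $[\varepsilon/2,1-\varepsilon/2]$. By (T4), $q[i]$ falls in any given interval of length $2$ with conditional probability at most $n^{o(1)}/D_0$.

Hence the conditional mean of $\exp(-|q[i]-q[i-1]|)$ is also at most $n^{o(1)}/D_0$. Markov's inequality now shows that (9) has probability at most

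$$e^{2n}\big(n^{o(1)}/D_0\big)^{n-1}=n^{o(n)}D_0^{-n}.$$

To count the roundings, note that the deleted positions and the entries of $q$ in them can be chosen in $n^{O(n^{0.4})}$ ways. The rest of $q$ is within $\alpha+1$ of an integer vector of norm at most $3D_0$. Applying (T3) to both lattices gives at most $n^{o(n)}\alpha^n(1+D_0/\sqrt n)^n$ roundings in all.

The contribution of the interval $[D_0,2D_0]$ is therefore at most

$$n^{o(n)}\left(\frac\alpha{D_0}+\frac\alpha{\sqrt n}\right)^n\le n^{-n/10+o(n)}.\qquad\square$$

### 3.6. Proof of Theorem 3.1

By Lemmas 3.2–3.6, outside an event of probability at most $(1+o(1))n^{-2}$, the conclusions of Lemmas 3.2 and 3.4 hold, $x^*\in R'$, and $\mathcal B\notin\mathcal P$, where $\mathcal P$ is the set in Lemma 3.6(ii).

We exclude one more event. Consider the pairs $(\{j\},\tau)$ in which $\tau$ is a multiple of $\ell/(4n)$ with $|\tau|\le K+2L$. There are $n^{3\kappa+5+o(1)}$ of them. Call such a pair *flat* if it is good, its weighting $y$ is diffuse and not resonant, and $|y[j]-p|\le\eta$.

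All these conditions except the last depend only on $W$. By (D), (A) and Lemma 3.6(i), a given pair is flat with probability at most $n/M$. So some pair is flat with probability at most $n^{-3+o(1)}$. Assume that none is. The total excluded probability is at most $2n^{-2}$.

*Part (a).* Let

$$\eta_0=\min\Big\{\max_{S\in\mathcal B}(-a(S)):\ a(N)=0,\ \|a\|_\infty=1\Big\}.$$

Since $x^*$ minimizes $h$, we have $\eta_0\ge0$. For every $x\in I$,

$$h(x)\ge\max_{S\in\mathcal B}\big(w(S)-x(S)\big)\ge t^*+\eta_0\|x-x^*\|_\infty.\tag{10}$$

Suppose $\eta_0\le\eta$. Take a minimizing $a$ and a player $j$ with $|a_j|=1$. For $0\le s\le\ell/(3n)$, Lemma 3.2(iii) shows that $h(x^*+sa)=t^*+s\eta_0$, and that only members of $\mathcal B$ attain this maximum. By (10), the point $x^*+sa$ minimizes $h$ among the points of $I$ with the same $j$-th coordinate.

So $\varphi_{\{j\}}$ is affine, with slope $\pm\eta_0$, on an interval of length $\ell/(3n)$. The interior of this interval contains a multiple $\tau$ of $\ell/(4n)$, and $|\tau|\le K+2L$. By (C), the pair $(\{j\},\tau)$ is good. Its weighting $y$ is supported on $\mathcal B$, so it is diffuse.

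By (7), $p-y[j]$ is a subgradient of $\varphi_{\{j\}}$ at $\tau$. Hence $|p-y[j]|=\eta_0\le\eta$, while $y[i]=p$ for all $i\ne j$. If $y$ is resonant, then $\mathcal B\in\mathcal P$. If it is not, the pair is flat. Both cases have been excluded, so $\eta_0>\eta=n^{-3\kappa-11}$.

Every balanced weighting supported on $\mathcal B$ has mean lag $\Phi_0+2\log n-t^*\le5\log n$. By Lemma 3.4, its entries are at most $n^{-0.4}$. A unit weight on $\emptyset$ or on $N$ is balanced, so neither coalition belongs to $\mathcal B$. Hence $\theta_1(x^*)=t^*$, and (10) holds with $\theta_1$ in place of $h$. The least core is therefore $\{x^*\}$, the point $x^*$ is the nucleolus, and (a) follows.

*Part (b).* The coalitions of largest excess are the $n$ members of $\mathcal B$. A tie between two other coalitions would be one of finitely many nontrivial affine relations among the worths, so it has probability zero.

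*Part (c).* Let $a$ be a direction with $\|a\|_\infty=1$. Then $d_1\ge\eta$, and $d_k\ge-n$ for all $k$. For $2\le k\le n^{0.4}/2$, inequality (3) gives $d_k\ge-2(k-1)n^{-0.4}d_1$. Whatever the value of $k_{max}$,

$$F_\lambda'(x^*;a)\ge d_1\left(1-\frac{2n^{-0.4}}{(1-\delta)^2}\right)-\frac{n\,\delta^{\,n^{0.4}/2-1}}{1-\delta}.$$

For $\delta\le1-n^{-1/6}$, this is at least $\eta/2-\exp(-n^{0.2})>0$. $\square$

## 4. The worst case

We now ask which parameters work for every game. Kohlberg [8] showed that suitable weights exist, and part (a) below is an explicit version obtained by a standard determinant estimate. Parts (b) and (c) show that it is essentially best possible.

The excesses have constant sum on $I$, so the normalization $\lambda_m=0$ in (c) loses nothing.

**Theorem 4.1.** *Let $n\ge3$, $k_0=2^{n-1}-1$ and $\chi=\chi_{n-1}=n^{(1/2+o(1))n}$.*

*(a) If $k_{max}\ge k_0$ and $0<\delta\le1/(1+n^{n/2})$, then $P(\delta,k_{max})$ finds the nucleolus of every game.*

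*(b) If $k_{max}\ge k_0$ and $\delta(\chi-1)>1$, there is a game whose nucleolus is not optimal for $P(\delta,k_{max})$.*

*(c) If $\lambda_m=0$ and minimizing $F_\lambda$ finds the nucleolus of every game, then $\lambda_{k_0}>0$ and $\lambda_1\ge2^{2^{n-2}-n}\lambda_{k_0}$. In particular, no $k_{max}<k_0$ works for all games.*

**Proof.** (a) Let $x^*$ be the nucleolus. The hyperplanes $a(S)=a(U)$, for distinct $S,U\subseteq N$, divide $\{a:a(N)=0\}$ into pointed cones. On each of them $F_\lambda'(x^*;\cdot)$ is linear, so it suffices to check (2) on their extreme rays.

Such a ray solves $n-1$ independent equations with coefficients in $\{-1,0,1\}$. It is generated by an integer vector $a$ of cofactors. Each $a(S)$ is then an $n\times n$ determinant with entries in $\{-1,0,1\}$, so $|a(S)|\le n^{n/2}$.

At most half of all subsets satisfy $a(S)=0$, and they include $\emptyset$ and $N$. The first nonzero $d_j$ therefore has $j\le k_0$. It is positive because $x^*$ is the nucleolus, so it is at least $1$. Hence

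$$F_\lambda'(x^*;a)>\delta^{j-1}\left(1-n^{n/2}\frac\delta{1-\delta}\right)\ge0.$$

(b) Take an invertible zero-one matrix of order $n-1$ whose inverse has an entry of absolute value $\chi$. Let $a$ be the column of the inverse containing that entry, completed by a last coordinate so that $a(N)=0$. The equations $x(S)=0$, for all $S$ with $a(S)=0$, define the line $\mathbb Ra$. Taking complements if necessary, we find coalitions $U$ and $V$ with $a(U)=-1$ and $a(V)=\chi$.

Put $v(S)=0$ if $a(S)=0$, and $v(U)=v(V)=-1$. Give each remaining coalition worth $-2$ if $a(S)>0$, and $-3$ if $a(S)<0$. The coalitions of worth $0$ come in complementary pairs, so the least core lies on $\mathbb Ra$. On this line, one of $U$ and $V$ has excess above $-1$ except at $0$. Thus the nucleolus is $0$.

Let $j$ be the number of proper coalitions of worth $0$. Since $\chi>1$, the vector $a$ has at least three nonzero entries. By Erdős' lemma [3], at most three of the eight subset sums of three nonzero numbers coincide. So $j+2\le3\cdot2^{n-3}\le k_{max}$.

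At $0$, in direction $a$, the partial sums in (2) vanish up to position $j$ and then equal $1$ and $1-\chi$. After that they decrease and then increase to $0$, so they remain non-positive. Consequently

$$F_\lambda'(0;a)\le(1-\delta)\delta^j\big(1-\delta(\chi-1)\big)<0.$$

(c) Let $a=(1,-1,0,\dots,0)$ and $n\le k\le k_0$. Put $v(N)=0$. Give worth $0$ to $k-1$ proper coalitions with $a(S)=0$, including $\{1,2\},\{3\},\dots,\{n\}$. Put $v(\{1\})=v(\{2\})=-1$. Give each remaining proper coalition worth $-2$, $-3$ or $-4$, according as $a(S)$ is $1$, $0$ or $-1$.

The least core again lies on $\mathbb Ra$, and the nucleolus is $0$. In direction $a$, the partial sums vanish before position $k$ and equal $1$ and $0$ at positions $k$ and $k+1$. They are at most $-1$ from position $k+2$ to position $m-1$. Therefore

$$0<F_\lambda'(0;a)\le\lambda_k-\lambda_{k+1}-\lambda_{k+2}.$$

So $\lambda_{k_0}>0$, and $\lambda_k\ge2\lambda_{k+2}$ for $n\le k\le k_0$. The claim follows because $\lfloor(k_0-n)/2\rfloor\ge2^{n-2}-n$. $\square$

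## 5. Computational aspects

Theorem 3.1(a) is also a bound on conditioning. Suppose it holds for $v$, and let $v'$ have the same worth for $N$ and differ from $v$ by at most $\rho$ elsewhere. The nucleolus of $v'$ is within $2\rho$ of being optimal in program (1) for $v$. The two nucleoli therefore differ by at most $2n^{3\kappa+11}\rho$ in each coordinate.

Theorem 3.1 is asymptotic. However, the situation it describes can be recognized in any given game, and it allows a moderate $\delta$ for every $n$.

**Proposition 5.1.** *Suppose that the least core is a single point, at which exactly $n$ coalitions have the largest excess. Then $P(\delta,k_{max})$ finds the nucleolus for every $k_{max}\ge1$ and every $0<\delta\le1/(2\sqrt{n+2})$. In particular, $\delta=0.1$ is valid for such games when $n\le23$.*

**Proof.** Let $\Delta_j$ be the largest absolute determinant of order $j$ with entries in $[0,1]$. Hadamard's bound for such matrices gives, for $k\ge2$,

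$$\Delta_{k+1}\le(k+2)^{(k+2)/2}\,2^{-k-1}\le(k+2)^{(k-1)/2}.$$

The inequalities $-a(S)\le1$ for the $n$ top coalitions define a bounded set in $\{a:a(N)=0\}$, which is thus a simplex. So any $n-1$ of their incidence vectors are independent together with that of $N$. Their balanced weighting $y$ is positive; let $p$ be the common value of $y[i]$.

Fix a direction, so that $d_1>0$, and let $2\le k\le n$. The weights of the first $k-1$ coalitions, together with $-p$, solve an invertible $k\times k$ zero-one subsystem of the equations $y[i]=p$. Its right-hand sides lie in $[-(1-Y_k),0]$. Writing $Y_k$ as a bordered determinant divided by the determinant of this system gives $Y_k\le(1-Y_k)\Delta_{k+1}$. By (3), $d_k\ge-\Delta_{k+1}d_1$.

The point $a/d_1$ lies in the simplex. At each vertex, the same determinant formula bounds the payoff of any coalition by $\Delta_{n+1}$ in absolute value. So $d_k\ge-\Delta_{n+1}d_1$ for $k>n$.

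In all cases $\delta^{k-1}d_k\ge-2^{-(k-1)}d_1$ for $k\ge2$, and the finite sum (2) is positive. $\square$

## 6. Illustrative examples

### 6.1. Gaussian games

The normal law does not have an exponential tail, but it behaves like such a law in the range that matters.

**Corollary 6.1.** *Let the noise added to the proper coalitions of $u$ be independent and normal, with mean zero and a common positive standard deviation of at least $100\sqrt n\,\omega(u)$. For large $n$, conclusions (a)–(c) of Theorem 3.1 hold with $\kappa=2$ and probability at least $1-1/n$.*

In particular, this covers games with $v(N)=0$ and independent standard normal worths.

**Proof.** Rescale so that the variance is $n$. We may then take $L=1/100$. On $[n,2n]$, the logarithm of the normal density has slope between $-2$ and $-1$. Continue it linearly on both sides, and cut it off on the left where the total mass is $1$. This defines a law with a $2$-exponential tail.

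Couple the two noises so that they agree whenever either lies in $[n,2n]$. With probability at least $1-e^{-n}$, no value of either noise exceeds $2n$. They then differ only where both are below $n$.

Apply Section 3 to the modified noise. Here $\varepsilon=e^{-0.22}>0.8$. Since $x^*\in R'$, inequality (5) shows that the tail probability at each threshold $z_S(x^*,t^*)$ is at most $n^6\,1.8^{-n}$. The tail probability at $n+1$ is $e^{-n/2-O(\log n)}$, which is larger. So all thresholds exceed $n+1$.

Hence $\mathcal B$ is the set of coalitions of largest excess at $x^*$ in both games. The derivations of (a) and (c) from the properties of $\mathcal B$ carry over, and (b) follows as before. The failure probability is at most $2n^{-2}+e^{-n}$. $\square$

### 6.2. A game for which less noise is not enough

The factor $\log n$ in Theorem 3.1 cannot be improved. Fix a noise law with a $\kappa$-exponential tail, translated as in the definition, and take $\beta=1$. Fix a proper coalition $A$, and let $\rho(S)$ be the Hamming distance from $S$ to the nearer of $A$ and $N\setminus A$. Put

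$$u(S)=u_0-4\rho(S)\log n,$$

where $u_0$ is chosen so that $u(\emptyset)=u(N)=0$. Then $\omega(u)\le8\log n$.

At most $2n^j$ coalitions have $\rho(S)=j$, and $\Pr(\xi>2j\log n)\le n^{-2j}$. So, with probability tending to one, every proper coalition other than $A$ and $N\setminus A$ has $v(S)\le u_0-2\log n$, while $|\xi_A|$ and $|\xi_{N\setminus A}|$ are at most $\frac12\log n$.

Give $(\xi_A-\xi_{N\setminus A})/2$ to one member of $A$, the opposite amount to one player outside $A$, and $0$ to the others. Then $A$ and $N\setminus A$ have the same excess, which is at least $u_0-\frac12\log n$. All other excesses are at most $u_0-\frac32\log n$.

The excesses of $A$ and $N\setminus A$ have constant sum on $I$. Hence this allocation is in the least core, and so is every nearby pre-imputation with the same $x(A)$. The least core therefore has dimension $n-2$ with probability tending to one.

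## 7. Conclusions

For all games together, the ordered median approach needs $2^{n-1}-1$ excesses and weights with a doubly exponential range. After a perturbation with an exponential tail, at a scale that is optimal up to a constant, the least core program alone finds the nucleolus with high probability for large $n$. The weighted program then does so for any truncation and any fixed $\delta<1$.

We have not optimized the constants, and the value of $n_0$ given by the proof is far beyond the range of the experiments in [15]. The theorem does not cover their deterministic test games, nor bounded noise such as the uniform law. Extending it to bounded noise, and finding the exact constant in the threshold of order $\log n$, remain open.
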